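# NORMAL APPROXIMATION FOR THE VOLUME ENTROPY OF A CONVEX CLASS OF UNIFORMLY BOUNDED FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## Introduction

In [1], Vapnik and Chervonenkis associated with a class of functions $0\le F(x,\alpha)\le 1$ and an independent sample $x_1,\dots,x_l$ the set $A$ of all vectors $(F(x_1,\alpha),\dots,F(x_l,\alpha))$. They measured this set in two ways: by the least size $N(\varepsilon,A)$ of an $\varepsilon$-net in the maximum metric, and by the volume $V(A_\varepsilon)$ of its $\varepsilon$-extension. Each gives a criterion for uniform convergence of means to their expectations. In terms of the volume ([1], Corollary 1), the criterion is

$$\lim_{l\to\infty}\frac1l\,\mathbf E\log\frac{V(A_\varepsilon)}{\varepsilon^l}=0\qquad\text{for every }\varepsilon>0. \tag{1}$$

The size of such entropies has since been estimated through combinatorial dimensions [2], and a general method for proving their concentration was given in [3]. These results leave the shape of the distribution undetermined.

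The present paper asks what limit laws the random entropy can have. We show that, for a convex class with values in $[0,1]$ and under the usual measurability assumption, the distribution function of $\log V(A_\varepsilon)$ differs from a normal one by at most $C(\varepsilon)/\sigma$, where $\sigma^2$ is its variance. The constant does not depend on the class, the distribution of the observations, or the sample size, and (1) may hold or fail. The order $1/\sigma$ is best possible. The statement is false without convexity, and it is false for $\log N(\varepsilon,A)$ even with convexity. For a sample of Poisson size we also find the order of the variance.

The closest general results are the bounds of Chatterjee [4], [5] and their later forms [6]–[8]. In these bounds, moments of first and second differences are divided by powers of $\sigma$, so that a lower estimate of $\sigma$ relative to those moments is needed. For example, for a function $f$ of standard Gaussian variables whose Hessian has norm at most one, [5] gives an error of order $(\mathbf E|\nabla f|^4)^{1/4}/\sigma^2$, which can be much larger than $1/\sigma$. Lemma 4 below avoids this loss for symmetric functions of a sample whose differences of the first three orders are suitably bounded.

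Central limit theorems are also known for volumes of particular random bodies, such as projections of the cube [9], and for random partition functions with decay of correlations [10]. An arbitrary convex class has no such structure, and we use the Brunn–Minkowski inequality in its place. Two tools are borrowed: the Bochner method of [11] in Lemma 1, and the treatment of the Kolmogorov distance by Shao and Zhang [12] at the end of Lemma 5.

## 1. Volume Entropy

Let $P$ be a probability measure on $X$, and let $x_1,x_2,\dots$ be independent with distribution $P$. Let $F(x,\alpha)$, $\alpha\in\Lambda$, be a nonempty class of measurable functions with values in $[0,1]$. The class is *convex* if it contains all convex combinations of its members. In that case $A=A(x_1,\dots,x_l)$ is a convex subset of $[0,1]^l$.

Fix $\varepsilon>0$ and put
$$p=\frac{\varepsilon}{1+\varepsilon}.$$
The $\varepsilon$-extension of $A$ is $A_\varepsilon=A+(-\varepsilon/2,\varepsilon/2)^l$. We call

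$$f(x_1,\dots,x_l)=\log\frac{V(A_\varepsilon)}{\varepsilon^l} \tag{2}$$

the *volume entropy*, and set $f=0$ on the empty sample. This function is symmetric, and $0\le f\le l\log(1/p)$. We assume throughout that it is measurable for all $l$ and $\varepsilon$. Passing to the closure of $A$ does not change $A_\varepsilon$, so we take $A$ to be compact.

For $S\subset\{1,\dots,l\}$, let $f_{-S}$ be the value of $f$ after the observations $x_i$, $i\in S$, have been deleted. For distinct indices put

$$D_if=f-f_{-\{i\}},\qquad D_iD_jf=\sum_{S\subset\{i,j\}}(-1)^{|S|}f_{-S},\qquad D_iD_jD_kf=\sum_{S\subset\{i,j,k\}}(-1)^{|S|}f_{-S}.$$

Differences with a repeated index are set equal to zero.

A line parallel to a coordinate axis that meets $A_\varepsilon$ does so in a set of length between $\varepsilon$ and $1+\varepsilon$. Hence $0\le D_if\le\log(1/p)$. The Loomis–Whitney inequality gives $\sum_iD_if\le f$. Therefore

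$$\sum_i(D_if)^2\le f\log(1/p), \tag{3}$$

and the Efron–Stein inequality yields $\operatorname{Var}f\le\log(1/p)\,\mathbf Ef$. This is the self-bounding argument of [3], and it makes no use of convexity.

Let $\mathcal N$ be the standard normal distribution function. For a random variable $f$ with variance $\sigma^2>0$, write

$$\Delta(f)=\sup_z\left|\mathbf P\left\{\frac{f-\mathbf Ef}{\sigma}\le z\right\}-\mathcal N(z)\right|.$$

**Theorem.** *Let $F(x,\alpha)$ be a convex class of functions with values in $[0,1]$ whose volume entropy $f$ is measurable. For every $P$, every $l$ and every $\varepsilon>0$ such that $\sigma^2=\operatorname{Var}f(x_1,\dots,x_l)>0$,*

$$\Delta(f)\le\frac{250\,(1+1/\varepsilon)^7}{\sigma}. \tag{4}$$

The dependence on $\varepsilon$ is not claimed to be optimal. Sections 2 and 3 estimate the differences of $f$ on a fixed sample. Sections 4 and 5 derive (4) from these estimates.

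## 2. Random Set of Coordinates

Let $A\subset\mathbb R^l$ be nonempty, compact and convex. For $J\subset\{1,\dots,l\}$, let $\pi_J$ be the projection that deletes the coordinates in $J$. Let $a_J$ be the $(l-|J|)$-dimensional volume of $\pi_JA$, with $a_{\{1,\dots,l\}}=1$.

Adding to $A$ a segment of length $t_j$ parallel to the $j$th axis lengthens every nonempty fibre in that direction by $t_j$. By Fubini's theorem and induction,

$$V\Big(A+\prod_{j=1}^l[0,t_j]\Big)=\sum_Ja_J\prod_{j\in J}t_j. \tag{5}$$

For positive $t_1,\dots,t_l$, let $\mu_t$ be the probability distribution on sets $J$ proportional to the terms of this sum. We write $\mu$ when all $t_j=\varepsilon$.

Take $A=A(x_1,\dots,x_l)$ for a convex class. Applying (5) to $\pi_SA$ gives

$$f_{-S}-f=\log\mu\{J\supset S\}. \tag{6}$$

Since $A\subset[0,1]^l$, we have $a_J\le a_{J\cup\{j\}}$. Thus $\mu(J\cup\{j\})\ge\varepsilon\mu(J)$ for $j\notin J$, and

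$$\mu\{J\supset S\cup\{j\}\}\ge p\,\mu\{J\supset S\}. \tag{7}$$

By (6), the differences of $f$ are determined by the correlations of $\mu$. We control these by a Poincaré inequality. The next lemma is an instance of the method of [11], and is closely related to the spectral gap theorem for log-concave polynomials in [13]. We abbreviate $H\cup\{j\}$ to $H+j$ and $H\setminus\{j\}$ to $H-j$.

**Lemma 1.** *Let $\mu$ be any distribution on subsets of $\{1,\dots,l\}$ whose support is closed under taking subsets. Suppose that, for each $H$ in the support and all real $u_j$,*

$$\mu(H)\sum_{j\ne k}\mu(H+j+k)u_ju_k\le\Big(\sum_j\mu(H+j)u_j\Big)^2, \tag{8}$$

*where $j,k\notin H$. Then every function $g$ on subsets satisfies*

$$\operatorname{Var}_\mu g\le\sum_{j=1}^l\mathbf E_\mu\big(g(J+j)-g(J-j)\big)^2. \tag{9}$$

PROOF. For $j\notin H$ put $u_j(H)=g(H+j)-g(H)$. On the support define $Lg=B-C$, where

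$$B(J)=\sum_{j\notin J}\frac{\mu(J+j)}{\mu(J)}u_j(J),\qquad C(J)=\sum_{j\in J}u_j(J-j).$$

The operator $L$ generates an irreducible Markov chain that is reversible with respect to $\mu$. Its Dirichlet form is

$$\mathcal E(g)=-\mathbf E_\mu(gLg)=\sum_H\sum_{j\notin H}\mu(H+j)u_j(H)^2,$$

which is at most the right side of (9).

Let $\sum^*$ denote summation with weight $\mu(H+j+k)$ over $H$ and ordered pairs of distinct $j,k\notin H$. Expanding the products, and using (8) for the last one, we find

$$\mathbf E_\mu C^2=\mathcal E(g)+{\sum}^*u_j(H+k)u_k(H+j),$$

$$\mathbf E_\mu BC={\sum}^*u_j(H+k)u_k(H),\qquad \mathbf E_\mu B^2\ge{\sum}^*u_j(H)u_k(H).$$

The quantity $w_{jk}=u_j(H+k)-u_j(H)$ is symmetric in $j,k$. Consequently

$$\mathbf E_\mu(Lg)^2\ge\mathcal E(g)+{\sum}^*\big[w_{jk}^2+w_{jk}(u_j(H)-u_k(H))\big]\ge\mathcal E(g),$$

because the antisymmetric terms cancel. Applied to eigenfunctions, this shows that every nonzero eigenvalue of $-L$ is at least 1. Hence $\operatorname{Var}_\mu g\le\mathcal E(g)$. ∎

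**Lemma 2.** *For every nonempty compact convex set $A$ and all positive $t_1,\dots,t_l$, the distribution $\mu_t$ satisfies* (9).

PROOF. Suppose first that $A$ has interior points, so that all $a_J>0$. For a fixed $H$, the Brunn–Minkowski inequality shows that

$$V\Big(\pi_HA+\prod_{j\notin H}[0,s_j]\Big)=\sum_{J\supset H}a_J\prod_{j\in J\setminus H}s_j$$

is log-concave on the positive orthant. By continuity, the Hessian of its logarithm is negative semidefinite at $s=0$. Evaluating this Hessian on the vector $(t_ju_j)$ gives (8) for $\mu_t$, and Lemma 1 applies.

For a general $A$, apply this to $A+[0,\delta]^l$ and let $\delta\to0$. The coefficients $a_J$ converge by (5), so (9) passes to the limit. ∎

## 3. Differences of the Entropy

**Lemma 3.** *Suppose that on a given sample* (6), (7) *and* (9) *hold for some distribution $\mu$. Put $K=5p^{-7}$. Then*

$$|D_if|\le K\qquad\text{for every }i, \tag{10}$$

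$$\sum_i\Big(\sum_jb_jD_iD_jf\Big)^2\le K^2\sum_jb_j^2\qquad\text{for every }b\in\mathbb R^l, \tag{11}$$

$$\sum_{j,k}(D_iD_jD_kf)^2\le K^2\qquad\text{for every }i. \tag{12}$$

PROOF. Put $p_i=\mu\{i\in J\}$. By (7), $p_i\ge p$. Since $D_if=-\log p_i$, inequality (10) follows.

Introduce the centered variables $\eta_i=p_i^{-1}\mathbf 1\{i\in J\}-1$ and their moments

$$r_{ij}=\mathbf E_\mu\eta_i\eta_j,\qquad r_{ijk}=\mathbf E_\mu\eta_i\eta_j\eta_k.$$

Inequality (9) for linear functions shows that the covariance matrix $R=(r_{ij})$ has operator norm at most $p^{-2}$. Also $r_{ii}\le p^{-1}$. Therefore

$$\sum_jr_{ij}^2=(R^2)_{ii}\le p^{-2}r_{ii}\le p^{-3}. \tag{13}$$

1\. For $i\ne j$, relations (6) and (7) give

$$D_iD_jf=\log(1+r_{ij}),\qquad p\le1+r_{ij}\le p^{-1}. \tag{14}$$

The off-diagonal part of $R$ has norm at most $p^{-2}$, being a difference of two positive semidefinite matrices with this bound. Further,

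$$0\le r_{ij}-\log(1+r_{ij})\le\frac{r_{ij}^2}{1+r_{ij}}\le p^{-1}r_{ij}^2.$$

By (13), the symmetric matrix of these remainders has row sums, and hence norm, at most $p^{-4}$. Thus $(D_iD_jf)$ has norm at most $2p^{-4}$, which proves (11).

2\. Fix $i$. Let $b_{jk}=r_{ijk}$ when $i,j,k$ are distinct, and $b_{jk}=0$ otherwise. Put $\beta^2=\sum b_{jk}^2$ and $g=\sum b_{jk}\eta_j\eta_k$. Then

$$g(J+j)-g(J-j)=\frac2{p_j}\sum_kb_{jk}\eta_k.$$

By (9) and the bound on $R$, we have $\operatorname{Var}_\mu g\le4p^{-4}\beta^2$. Since $\beta^2=\operatorname{Cov}_\mu(\eta_i,g)$, the Cauchy–Schwarz inequality gives $\beta\le2p^{-5/2}$.

For distinct indices, (6) gives $D_iD_jD_kf=\log(M/M')$, where

$$M=(1+r_{ij})(1+r_{ik})(1+r_{jk}),\qquad M'=\frac{\mu\{J\supset\{i,j,k\}\}}{p_ip_jp_k}=1+r_{ij}+r_{ik}+r_{jk}+r_{ijk}.$$

Both numbers are at least $p^3$, so $|D_iD_jD_kf|\le p^{-3}|M-M'|$. Now

$$M-M'=r_{ij}r_{ik}(1+r_{jk})+r_{ij}r_{jk}+r_{ik}r_{jk}-r_{ijk}.$$

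As arrays indexed by $(j,k)$, the four terms have Euclidean norms at most $p^{-4}$, $p^{-3}$, $p^{-3}$ and $2p^{-5/2}$. These add up to at most $5p^{-4}$, and (12) follows. ∎

## 4. Auxiliary Lemma

In this section and in Lemma 5, $f$ is any symmetric function of finite samples, bounded and measurable for each sample size, that satisfies (10)–(12) with some constant $K$ on every sample of size $l$.

Let $\mathbf E_k$ denote integration over $x_{k+1},\dots,x_l$ with all other variables fixed. The corresponding variance and covariance are $\operatorname{Var}_k$ and $\operatorname{Cov}_k$. Let $x_1',\dots,x_l'$ be an independent copy of the sample, and let $g^{(k)}$ be the result of replacing $x_k$ by $x_k'$ in a function $g$. We write $\|g\|^2=\mathbf Eg^2$.

We use Hoeffding's orthogonal decomposition $g=\sum_Tg_T$, in which $g_T$ depends only on the $x_i$ with $i\in T$ and has integral zero in each of them. Let $\nabla_ig$ be $g$ minus its integral over $x_i$. This operator is the orthogonal projection onto the terms with $i\in T$.

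If $g$ is a linear combination of $D_1f,\dots,D_kf$, then $\nabla_ig=\nabla_iD_ig$ and $\nabla_i\nabla_jg=\nabla_i\nabla_jD_iD_jg$ for distinct $i,j>k$. Fixing $x_1,\dots,x_k$ and decomposing $g$ in the remaining variables, we obtain

$$\sum_T|T|\,\mathbf E_kg_T^2\le\mathbf E_k\sum_{i>k}(D_ig)^2,\qquad \sum_T|T|(|T|-1)\,\mathbf E_kg_T^2\le\mathbf E_k\sum_{i,j>k}(D_iD_jg)^2. \tag{15}$$

**Lemma 4.** *For $f$ as above and every bounded measurable symmetric function $\psi(x_1,\dots,x_l)$,*

$$\sum_{k=1}^l\big\|\operatorname{Cov}_k(\psi,f-f^{(k)})\big\|^2\le64K^2\operatorname{Var}\psi.$$

PROOF. By homogeneity we may take $\operatorname{Var}\psi=1$.

1\. For a unit vector $b\in\mathbb R^k$, inequalities (15) and (11) give $\operatorname{Var}_k\sum_{j\le k}b_jD_jf\le K^2$. By the Cauchy–Schwarz inequality, every bounded function $\chi$, symmetric or not, therefore satisfies

$$\sum_{j\le k}\operatorname{Cov}_k(\chi,D_jf)^2\le K^2\operatorname{Var}_k\chi. \tag{16}$$

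2\. We next prove that

$$\sum_{k=1}^l\|\operatorname{Cov}_k(\psi,D_kf)\|^2\le5K^2. \tag{17}$$

For $\chi=\psi$, the $k$ terms on the left of (16) have equal expectations, by symmetry. Thus the $k$th term of (17) is at most $K^2/k$, and it is zero for $k=l$. Put $n=\lfloor l/2\rfloor$. The terms with $k>n$ contribute at most $K^2(l-1-n)/(n+1)\le K^2$.

For $k\le n$, put $\delta_m=\mathbf E_m\psi-\mathbf E_{m-1}\psi$ and write

$$\operatorname{Cov}_k(\psi,D_kf)=\mathbf E_k\operatorname{Cov}_n(\psi,D_kf)+\sum_{m=k+1}^n\mathbf E_kc_{km},\qquad c_{km}=\mathbf E_{m-1}(\delta_mD_kf).$$

By Jensen's inequality and (16), the squared norms of the first terms on the right add up to at most $K^2$.

For $k<m$, the function $D_kf$ is symmetric in $x_m,\dots,x_l$. Hence $c_{km}=\operatorname{Cov}_{m-1}(\chi_m,D_kf)$, where

$$\chi_m=\frac1{l-m+1}\sum_{i=m}^l\delta_m(x_1,\dots,x_{m-1},x_i).$$

Given $x_1,\dots,x_{m-1}$, these summands are independent and centered. Thus (16) yields

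$$\sum_{k<m}\|c_{km}\|^2\le\frac{K^2\|\delta_m\|^2}{l-m+1}.$$

The inequalities of Minkowski, Jensen and Cauchy–Schwarz now give

$$\Big(\sum_{k\le n}\Big\|\sum_{m=k+1}^n\mathbf E_kc_{km}\Big\|^2\Big)^{1/2}\le K\sum_{m\le n}\frac{\|\delta_m\|}{\sqrt{l-m+1}}\le K\sqrt{\frac n{l-n+1}}\le K.$$

So the terms of (17) with $k\le n$ contribute at most $4K^2$, and (17) follows.

3\. It remains to pass from deletion to replacement. Put $u=\psi-\psi^{(k)}$ and $v=(D_kf)^{(k)}$. Since $f-f^{(k)}=D_kf-v$,

$$\operatorname{Cov}_k(\psi,f-f^{(k)})=\operatorname{Cov}_k(\psi,D_kf)-\operatorname{Cov}_k(\psi^{(k)},v)-\operatorname{Cov}_k(u,v). \tag{18}$$

The first two covariances on the right have the same distribution, and both are covered by (17).

For the third, decompose $u$ and $v$ in $x_{k+1},\dots,x_l$. By (15), (11) and (12), we have $\sum_T|T|^2\mathbf E_kv_T^2\le2K^2$. Therefore

$$\operatorname{Cov}_k(u,v)^2=\Big(\sum_{T\ne\emptyset}\mathbf E_ku_Tv_T\Big)^2\le2K^2\sum_{T\ne\emptyset}\frac{\mathbf E_ku_T^2}{|T|^2}.$$

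Let $\psi=\sum_S\psi_S$ be the decomposition in all $l$ variables. Then $\|u_T\|^2=2\sum\|\psi_S\|^2$, where the sum runs over those $S$ that contain $k$ and whose elements greater than $k$ form $T$. For a fixed $S$, as $k$ runs through $S$, the number $|T|$ takes each of the values $0,\dots,|S|-1$ once. Hence

$$\sum_k\|\operatorname{Cov}_k(u,v)\|^2\le4K^2\sum_{S\ne\emptyset}\|\psi_S\|^2\sum_{r\ge1}\frac1{r^2}\le7K^2.$$

Since $2\sqrt5+\sqrt7<8$, the assertion follows from (18) and Minkowski's inequality. ∎

## 5. Normal Approximation for the Volume Entropy (Proof of the Theorem)

**Lemma 5.** *If $f$ satisfies the assumptions of Section 4 and has variance $\sigma^2>0$, then $\Delta(f)\le50K/\sigma$.*

PROOF. Put

$$d_k=\mathbf E_kf-\mathbf E_{k-1}f,\qquad e_k=d_k-d_k^{(k)}=\mathbf E_k(f-f^{(k)}).$$

Then $\sum\mathbf Ee_k^2=2\sigma^2$. By (10), $|e_k|\le2K$, and so $\sum\mathbf Ee_k^4\le8K^2\sigma^2$.

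1\. Let $Y=\sum_k\mathbf E_{k-1}d_k^2$ and $U_k=\operatorname{Var}_kf$. We have $\mathbf EY=\sigma^2$ and

$$\mathbf E_kY=\sum_{m\le k}\mathbf E_{m-1}d_m^2+U_k.$$

The sum on the right does not depend on $x_k$. Consequently

$$\operatorname{Var}Y=\sum_k\|U_k-\mathbf E_{k-1}U_k\|^2=\frac12\sum_k\|U_k-U_k^{(k)}\|^2.$$

Moreover,

$$U_k-U_k^{(k)}=\operatorname{Cov}_k(f,f-f^{(k)})+\operatorname{Cov}_k(f^{(k)},f-f^{(k)}),$$

and the two terms have equal norms. Lemma 4 with $\psi=f$ gives $\operatorname{Var}Y\le128K^2\sigma^2$.

Both $\frac12e_k^2-\mathbf E_{k-1}d_k^2$ and $e_k|e_k|$ are martingale differences for the sequence of pairs $(x_k,x_k')$. Their second moments are at most $\frac14\mathbf Ee_k^4$ and $\mathbf Ee_k^4$. Thus

$$\Big\|\frac12\sum_ke_k^2-\sigma^2\Big\|\le9\sqrt2K\sigma,\qquad\Big\|\sum_ke_k|e_k|\Big\|\le2\sqrt2K\sigma. \tag{19}$$

2\. Define

$$Q=\frac12\sum_ke_k(f-f^{(k)}),\qquad Q^*=\sum_k|e_k|(f-f^{(k)}).$$

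Let $\psi(x_1,\dots,x_l)$ be symmetric with $|\psi|\le1$. If $\gamma_k$ is either $e_k$ or $|e_k|$, it does not depend on $x_{k+1},\dots,x_l$, and so

$$\mathbf E\big[\psi\gamma_k(f-f^{(k)})\big]=\mathbf E[\psi\gamma_ke_k]+\mathbf E\big[\gamma_k\operatorname{Cov}_k(\psi,f-f^{(k)})\big].$$

By Lemma 4, the sum over $k$ of the last terms is at most $8\sqrt2K\sigma$ in absolute value. Together with (19), this gives

$$|\mathbf E\psi(Q-\sigma^2)|\le13\sqrt2K\sigma,\qquad|\mathbf E\psi Q^*|\le10\sqrt2K\sigma. \tag{20}$$

3\. Fix $z$. Stein's equation

$$\varphi'(w)=w\varphi(w)+\mathbf 1\{w\le z\}-\mathcal N(z)$$

has a bounded absolutely continuous solution for which $w\varphi(w)$ is increasing, $|w\varphi(w)|\le1$ and $|\varphi'(w)|\le1$ ([14], Lemma 2.3). Here the equation defines $\varphi'$ at every point. The function $\chi(w)=w\varphi(w)+\mathbf 1\{w>z\}$ is increasing and satisfies

$$|\chi|\le2,\qquad|\varphi'(w)-\varphi'(w')|\le|\chi(w)-\chi(w')|.$$

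Put $W=(f-\mathbf Ef)/\sigma$. Since $d_k$ has integral zero in $x_k$,

$$\mathbf EW\varphi(W)=\frac1{2\sigma}\sum_k\mathbf Ee_k\big(\varphi(W)-\varphi(W^{(k)})\big).$$

Write $\varphi(W)-\varphi(W^{(k)})=(W-W^{(k)})\varphi'(W)-\rho_k$. As in [12], monotonicity gives

$$|\rho_k|=\Big|\int_{W^{(k)}}^W(\varphi'(W)-\varphi'(w))\,dw\Big|\le(W-W^{(k)})\big(\chi(W)-\chi(W^{(k)})\big).$$

Exchanging $x_k$ and $x_k'$ preserves $|e_k|$, so

$$\mathbf E|e_k\rho_k|\le2\,\mathbf E\big[|e_k|(W-W^{(k)})\chi(W)\big].$$

Substitution in Stein's equation yields

$$\sigma^2\,|\mathbf P\{W\le z\}-\mathcal N(z)|\le|\mathbf E\varphi'(W)(Q-\sigma^2)|+\mathbf E\chi(W)Q^*.$$

The functions $\varphi'(W)$ and $\chi(W)/2$ are symmetric and bounded by 1. By (20), the right side is at most $33\sqrt2K\sigma<50K\sigma$. ∎

PROOF OF THE THEOREM. For a convex class, (6) and (7) hold on every sample, and (9) holds by Lemma 2. Lemma 3 gives (10)–(12) with $K=5(1+1/\varepsilon)^7$. Lemma 5 now gives (4). ∎

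## 6. Examples

Let $P$ be uniform on $[0,1]$, and put $X_1=[0,\frac12)$, $X_2=[\frac12,1]$. Let $n$ be the number of observations in $X_1$. The observations are almost surely distinct. All functions below are measurable with values in $[0,1]$.

1\. *The order in* (4) *cannot be improved.* For the convex class of all functions vanishing on $X_2$, we have $f=n\log(1/p)$ and $\sigma=\frac12\sqrt l\log(1/p)$. The largest atom of $n$ has mass at least $1/(2\sqrt l)$. Hence

$$\Delta(f)\ge\frac1{4\sqrt l}=\frac{\log(1+1/\varepsilon)}{8\sigma}.$$

In particular, the constant in (4) must depend on $\varepsilon$.

2\. *Convexity cannot be omitted.* For the class of functions vanishing on at least one of $X_1,X_2$, the set $A$ is a union of two coordinate cubes. Thus

$$0\le f-\max(n,l-n)\log(1/p)\le\log2.$$

The variance has order $l$. Up to an affine change, the limit law is that of the absolute value of a standard normal variable.

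3\. *The volume cannot be replaced by the size of a net.* Consider the convex class defined by

$$\sup_{X_1}F+\sup_{X_2}F\le1.$$

Each of its members is at most $1/2$ on one of the two halves, so $N(1/3,A)\le2^n+2^{l-n}$. Also, $A$ contains $2^{\max(n,l-n)}$ points at mutual distance 1. Therefore

$$0\le\log_2N(1/3,A)-\max(n,l-n)\le1.$$

Again the variance has order $l$ and the limit is not normal.

4\. *Bounded fluctuations need not be normal.* Keep the class of Example 3, and suppose $0<n<l$. For a vector with nonnegative coordinates, let $s$ and $t$ be its largest coordinates in the two groups. The set $A+[0,\varepsilon]^l$ is described by

$$s+t\le1+2\varepsilon,\qquad s\le1+\varepsilon,\qquad t\le1+\varepsilon.$$

The first condition alone defines a set of volume $(1+2\varepsilon)^l/\binom ln$. Under the uniform distribution on that set, $s/(1+2\varepsilon)$ has the beta distribution with parameters $n$ and $l-n+1$, and similarly for $t$. Both ratios concentrate at $1/2$ when $n/l\to1/2$, so the other two conditions remove a vanishing fraction of the volume. By Stirling's formula, there are constants $c_l$ such that

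$$f-c_l-\frac{(2n-l)^2}{2l}\to0\quad\text{in probability}.$$

Thus $2(f-c_l)$ converges in law to $\chi^2$ with one degree of freedom.

## 7. Corollaries

In Corollaries 1–3 the classes satisfy the assumptions of the theorem.

**Corollary 1.** *Fix $\varepsilon>0$, and let $f_m$ be the volume entropies for any sequence of convex classes, distributions and sample sizes. If $\operatorname{Var}f_m\to\infty$, then $f_m$ is asymptotically normal. Every limit law of $(f_m-a_m)/b_m$ with $b_m\to\infty$ is normal or degenerate.*

PROOF. The first assertion follows from (4). For the second, pass to a subsequence on which the variances are bounded or tend to infinity. In the former case the limit is degenerate. In the latter, the convergence of types theorem applies. ∎

When the sample size is Poisson, the variance is determined, up to a factor depending on $\varepsilon$, by the effect of deleting single observations.

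**Corollary 2.** *Let the class be convex, and let the sample size $\nu$ be Poisson with mean $\lambda$, independent of the observations. Put*

$$h=\mathbf Ef,\qquad\sigma^2=\operatorname{Var}f,\qquad G=\mathbf E\sum_{i\le\nu}(D_if)^2,$$

*and suppose that $h>0$. Then* (4) *holds, and*

$$\frac{p^4}5\,G\le\sigma^2\le G\le h\log(1/p),\qquad\sigma\ge\frac h{2\sqrt\lambda\,\log\big(2\lambda/(\varepsilon h)\big)}. \tag{21}$$

PROOF. 1. Fix a sample and an index $i$ with $p_i<1$. For $j\ne i$ put

$$\theta_j=\mu\{j\in J\mid i\in J\}-\mu\{j\in J\mid i\notin J\}.$$

Changing $t_i$ in (5) does not change these numbers. Choose $t_i$ so that $\mu_t\{i\in J\}=1/2$. By Lemma 2, the covariance matrix of the indicators $\mathbf 1\{j\in J\}$ under $\mu_t$ has norm at most 1. Its $i$th row has diagonal entry $1/4$ and other entries $\theta_j/4$. As in (13), it follows that $\sum\theta_j^2\le4$.

Now $r_{ij}=(1-p_i)\theta_j/p_j$ and $1-p_i\le D_if$. Hence (14) gives

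$$\sum_j(D_iD_jf)^2\le4p^{-4}(D_if)^2.$$

If $p_i=1$, both sides vanish.

Let $\sigma_r^2$ be the variance of the $r$th term in the Wiener–Itô expansion of $f$. The Mecke formula and the Fock space isometry ([15], Chapters 4 and 18) give

$$\sigma^2=\sum_{r\ge1}\sigma_r^2,\qquad G=\sum_rr\sigma_r^2,\qquad\mathbf E\sum_{i,j}(D_iD_jf)^2=\sum_rr(r-1)\sigma_r^2.$$

Thus $\sigma^2\le G$ and

$$G^2\le\sigma^2\sum_rr^2\sigma_r^2\le\sigma^2(1+4p^{-4})G.$$

This is a reverse Poincaré argument of the kind used in [16]. With (3), it proves the first chain in (21).

2\. Put $m=\mathbf E\sum_iD_if$. The Poisson identity $\mathbf E[\nu g(\nu-1)]=\lambda\mathbf Eg(\nu)$ shows that $m=\operatorname{Cov}(f,\nu)\le\sigma\sqrt\lambda$.

For $t\ge\varepsilon$, let $f^{[t]}$ be the volume entropy with $t$ in place of $\varepsilon$. By (5) and Jensen's inequality,

$$\frac\nu t\ge f^{[t]}=f+\log\mathbf E_\mu(\varepsilon/t)^{\nu-|J|}\ge f-\log(t/\varepsilon)\sum_i(1-p_i).$$

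Hence $h\le\lambda/t+m\log(t/\varepsilon)$. Since $h\le\lambda/\varepsilon$, we may take $t=2\lambda/h$. This proves the last inequality in (21), and in particular $\sigma>0$.

3\. Adjoin to $X$ a point $*$ at which all functions of the class vanish. Observations equal to $*$ do not affect $f$. Apply the theorem to $l$ observations from $(\lambda/l)P+(1-\lambda/l)\delta_*$ and let $l\to\infty$.

The law of $f$ converges in total variation to its law for the Poisson sample. Its mean and variance also converge, because $f$ is at most $\log(1/p)$ times a binomial variable of mean $\lambda$. Thus (4) passes to the limit. ∎

**Corollary 3.** *For a fixed convex class and a fixed $P$, consider Poisson samples with $\lambda\to\infty$. Uniform convergence of means to their expectations holds if and only if $\sigma^2=o(\lambda)$ for every $\varepsilon>0$. If it fails, then $\Delta(f)=O(\lambda^{-1/2})$ for some $\varepsilon$. In either case, $f$ is asymptotically normal for each $\varepsilon$ such that $h/(\sqrt\lambda\log\lambda)\to\infty$.*

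PROOF. The limit on the left of (1) exists by subadditivity, and $h/\lambda$ has the same limit. All the assertions follow from (1) and Corollary 2. ∎

The last condition is met by ordinary classes for which uniform convergence holds. Take the 1-Lipschitz functions from $[0,1]^d$ to $[0,1]$, with $d\ge2$ and $P$ uniform. Divide the cube into $r^d$ equal cubes, where $r=\lceil\lambda^{1/(d+1)}\rceil$. Let $g_j$ be the distance to the complement in $\mathbb R^d$ of the $j$th cube. The class contains all sums $\sum s_jg_j$ with $0\le s_j\le1$, so (5) gives

$$f\ge\sum_j\log\Big(1+\varepsilon^{-1}\sum_ig_j(x_i)\Big).$$

The inner sums are identically distributed. Their mean tends to a positive constant and their variance tends to zero. Hence $h\ge c\lambda^{d/(d+1)}$ for large $\lambda$, and Corollary 3 applies.

The proof of the theorem also has a discrete counterpart.

**Corollary 4.** *Let $X$ be the ground set of a finite matroid, with any distribution $P$. Let $e^f$ be the number of sets $I\subset\{1,\dots,l\}$ for which the elements $x_i$, $i\in I$, are distinct and independent in the matroid. If $\sigma^2=\operatorname{Var}f>0$, then $\Delta(f)\le32000/\sigma$.*

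This applies, for instance, to the number of forests in the multigraph formed by $l$ independently chosen edges of an arbitrary finite graph.

PROOF. The sets $I$ are the independent sets of a matroid on $\{1,\dots,l\}$. For their uniform distribution, the right side of (8) minus the left side is a positive multiple of $\sum_C(\sum_{j\in C}u_j)^2$, where $C$ runs over the parallel classes of nonloops in the contraction by $H$; compare [13]. So Lemma 1 gives (9), an inequality that is unchanged by passing to complements.

The law of the complement $J$ of $I$ satisfies (6). It satisfies (7) with $p=1/2$, because removing an element preserves independence. Lemmas 3 and 5 give the constant $250\cdot2^7=32000$. ∎
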